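\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NL}{\mathcal{N}(\bs{0},I_n)}
\newcommand{\Nmin}{\mathcal{N}_{1:\lambda}}
\newcommand{\step}{\bs{\xi}_t^\star}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Cumulative Step-size Adaptation on Linear Functions: An Elementary Proof of Geometric Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The $(1,\lambda)$-CSA-ES controls its step-size through the length of a path in which past steps are accumulated. Chotard, Auger and Hansen used the stability theory of Markov chains to find the exact rate at which this step-size diverges on linear functions. This article gives a short proof of their theorem for all values of the parameters. Summing the update of the path, and then its square, yields the rate together with a mean square error bound. Convergence in expectation and almost sure convergence both follow from that bound, and no law of large numbers or ergodic theorem is invoked. Furthermore, the parent point is shown to diverge at the same rate, with and without cumulation.
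\end{abstract}

\keywords{CSA, cumulative path, evolution strategies, linear functions, divergence rate}

\section{Introduction}

A $(1,\lambda)$ evolution strategy (ES) minimizes a function $f:\R^n\to\R$ by repeatedly drawing $\lambda$ Gaussian perturbations of a parent point and moving to the best one. The scale $\sigma$ of the perturbations is the step-size. Cumulative Step-size Adaptation (CSA) \cite{ogh,ho} keeps a discounted sum of the selected steps, the cumulative path, and enlarges $\sigma$ when this path is long. On a linear function larger steps always bring more expected progress, so a sound rule should make $\sigma$ grow quickly there.

Chotard, Auger and Hansen \cite[Theorem~3]{report} (see also \cite{ppsn}) showed that CSA does so. On linear functions $\frac1t\ln(\sigma_t/\sigma_0)$ converges, almost surely and in expectation, to an explicit constant, which is positive for $\lambda\ge3$, and also for $\lambda=2$ if cumulation is used. They treat the path as a Markov chain, verify irreducibility, aperiodicity, a small set property and a drift condition, and apply three theorems of Meyn and Tweedie \cite{mt}: a criterion for positive Harris recurrence, a law of large numbers, and convergence in $f$-norm. The value of the limit comes from a separate expansion into double sums, and its sign from a recurrence for order statistics and a pairing of events. We know of no other proof in the literature that covers cumulation. The later stability results for a linear constraint \cite{constraint}, for recombination \cite{tah} and near local minima \cite{gissler} also rely on Markov chains, and treat CSA without cumulation.

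In this paper, we prove the same theorem by summing two identities over time: the update of the path and its square. Up to errors of order $\sqrt t$, this gives two linear equations in two unknowns, and solving them shows at once that the limit exists and what it is. The sign follows from two integrations by parts.

The devices we use are classical, and the contribution is to show that they suffice here. Summing a recursion and its square is standard for autoregressive processes \cite{anderson}, and Phillips and Solo \cite{ps} develop the underlying decomposition into martingale and telescoping terms for general linear processes. Arnold and Beyer \cite{ab} balance moments of the path in their approximate analysis of CSA on the sphere. The passage to almost sure convergence along the squares goes back to Rajchman \cite{rajchman}, and we fill the gaps by monotonicity as Etemadi does \cite{etemadi}. Integration by parts is a traditional way to compute moments of normal order statistics, see e.g.\ \cite{bg}. No result from these works is assumed below.

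Section~\ref{sec:CSA} defines the algorithm and describes its selected steps. Section~\ref{sec:rate} proves the theorem and then deduces the divergence of the parent point, which \cite{report} obtained without cumulation and left open with cumulation. Section~\ref{sec:summary} gives a summary.

\paragraph*{Notations}
The dimension is $n$ and the iteration index is $t\in\N=\{0,1,\dots\}$. A vector $\bs x$ has coordinates $[\bs x]_j$ and Euclidean norm $\|\bs x\|$. For a real random variable $U$ we write $\|U\|_{L^q}=\E(|U|^q)^{1/q}$. The standard normal law $\mathcal N(0,1)$ has density $\varphi$ and distribution function $\Phi$, and $\Nmin$ is the minimum of $\lambda$ independent variables with this law.

\section{The $(1,\lambda)$-CSA-ES}\label{sec:CSA}

Fix a population size $\lambda\ge1$, a cumulation parameter $0<c\le1$ and a damping $d_\sigma>0$. The case $c=1$ is called \emph{without cumulation}. The algorithm starts from a parent $\bs X_0\in\R^n$, a step-size $\sigma_0>0$ and a path $\bs p_0\sim\NL$. (Any $\bs p_0$ with a finite fourth moment would do, for instance $\bs p_0=\bs 0$.) It uses i.i.d.\ samples $\bs\xi_{t,i}\sim\NL$, for $t\in\N$ and $1\le i\le\lambda$, which are independent of $\bs p_0$.

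At iteration $t$, the selected step $\step$ is the sample $\bs\xi_{t,i}$ for which $f(\bs X_t+\sigma_t\bs\xi_{t,i})$ is smallest. The updates, as analysed in \cite{report}, are
\begin{align}
\bs X_{t+1}&=\bs X_t+\sigma_t\step\enspace,\label{eq:parent}\\
\bs p_{t+1}&=(1-c)\,\bs p_t+\sqrt{c(2-c)}\,\step\enspace,\label{eq:path}\\
\sigma_{t+1}&=\sigma_t\exp\left(\frac{c}{2d_\sigma}\left(\frac{\|\bs p_{t+1}\|^2}{n}-1\right)\right)\enspace.\label{eq:sigma}
\end{align}
Taking logarithms in Eq.~\eqref{eq:sigma} and separating the coordinates gives
\begin{equation}\label{eq:logsigma}
\frac1t\ln\left(\frac{\sigma_t}{\sigma_0}\right)
=\frac{c}{2d_\sigma n}\sum_{j=1}^n\left(\frac1t\sum_{k=1}^t[\bs p_k]_j^2-1\right)\enspace.
\end{equation}

\paragraph{Preliminary results on the selected steps.}
From now on $f$ is a strictly increasing function of a non-constant affine function, called a linear function for short. We choose an orthonormal basis whose first vector points along the gradient of the affine function. This changes neither Euclidean norms nor the law $\NL$, and $f$ now ranks points by their first coordinate. The following observation is also the starting point of \cite{report}.

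\begin{lemma}\label{lm:step}
On linear functions, the steps $(\step)_{t\in\N}$ are i.i.d., independent of $\bs p_0$, and have finite moments of all orders. Moreover $[\step]_1$ has the law of $\Nmin$, and $[\step]_j\sim\mathcal N(0,1)$ for $j\ge2$.
\end{lemma}

\begin{proof}
As $\sigma_t>0$, the selected index is the almost surely unique $i$ that minimizes $[\bs\xi_{t,i}]_1$. So $\step$ is a fixed function of the samples of iteration $t$, and its first coordinate is a minimum of $\lambda$ independent standard normal variables. The index is independent of the other coordinates of the samples, so selection leaves their law unchanged. Finally $\|\step\|\le\sum_i\|\bs\xi_{t,i}\|$.
\qed\end{proof}

The next lemma will give the sign of the rate.

\begin{lemma}\label{lm:sign}
For $\lambda\ge2$ we have $\E(\Nmin)<0$. Furthermore, $\E(\Nmin^2)=1$ for $\lambda=2$, and $\E(\Nmin^2)>1$ for $\lambda\ge3$.
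\end{lemma}

\begin{proof}
The minimum is at most the first of the $\lambda$ variables, and is smaller with positive probability, so its mean is negative. By symmetry $-\Nmin$ is distributed as the maximum, whose density is $\lambda\varphi\Phi^{\lambda-1}$. Since $(x^2-1)\varphi(x)=\varphi''(x)$, two integrations by parts give
\[
\E(\Nmin^2)-1=\lambda\int_\R\varphi''\Phi^{\lambda-1}
=-\lambda(\lambda-1)\int_\R\varphi\varphi'\Phi^{\lambda-2}
=\binom{\lambda}{2}\int_\R\varphi^2\,\big(\Phi^{\lambda-2}\big)'\enspace.
\]
There are no boundary terms, because $\varphi$ and $\varphi'$ vanish at infinity. The last integrand is zero for $\lambda=2$ and positive for $\lambda\ge3$.
\qed\end{proof}

\section{Divergence rate with and without cumulation}\label{sec:rate}

By Eq.~\eqref{eq:logsigma}, we need the time average of the square of each coordinate of the path. We set $a=1-c$ and $b=\sqrt{c(2-c)}$, so that $0\le a<1$ and $b^2=1-a^2>0$.

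\begin{proposition}\label{pr:average}
Let $(w_t)_{t\in\N}$ be i.i.d.\ real random variables, independent of $u_0$, where $u_0$ and $w_0$ have finite fourth moments. Let $m=\E(w_0)$, $s=\E(w_0^2)$ and
\[
u_{t+1}=au_t+bw_t\enspace,\qquad S_t=\sum_{k=1}^tu_k^2\enspace,\qquad \ell=s+\frac{2a}{c}\,m^2\enspace.
\]
Then $\|S_t/t-\ell\|_{L^2}=O(1/\sqrt t)$, and $S_t/t\to\ell$ almost surely.
\end{proposition}

\begin{proof}
We write $A_t\approx B_t$ when $\|A_t-B_t\|_{L^2}=O(\sqrt t)$. This relation is transitive and is preserved by linear combinations with constant coefficients. Unmarked sums run over $k=0,\dots,t-1$.

As $\|u_{k+1}\|_{L^4}\le a\|u_k\|_{L^4}+b\|w_0\|_{L^4}$ with $a<1$, the sequence $(u_k)$ is bounded in $L^4$. So $u_t-u_0$ and $u_t^2-u_0^2$ are bounded in $L^2$, and
\begin{equation}\label{eq:shift}
\sum u_{k+1}\approx\sum u_k\enspace,\qquad S_t=\sum u_{k+1}^2\approx\sum u_k^2\enspace.
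\end{equation}
Let $(D_k)$ be one of the three sequences $w_k-m$, $w_k^2-s$ and $u_k(w_k-m)$. It is bounded in $L^2$, and $D_k$ has mean zero given $u_0,w_0,\dots,w_{k-1}$, which determine the earlier terms. The $D_k$ are therefore orthogonal, and $\E\big((\sum D_k)^2\big)=\sum\E(D_k^2)=O(t)$. That is,
\begin{equation}\label{eq:noise}
\sum w_k\approx mt\enspace,\qquad \sum w_k^2\approx st\enspace,\qquad \sum u_kw_k\approx m\sum u_k\enspace.
\end{equation}
We now sum the recursion and its square,
\[
u_{k+1}-au_k=bw_k\enspace,\qquad u_{k+1}^2-a^2u_k^2=2ab\,u_kw_k+b^2w_k^2\enspace.
\]
By Eqs.~\eqref{eq:shift} and \eqref{eq:noise} this gives
\begin{equation}\label{eq:balance}
c\sum u_k\approx bmt\enspace,\qquad b^2S_t\approx2abm\sum u_k+b^2st\enspace.
\end{equation}
Inserting the first relation into the second and dividing by $b^2$ yields $S_t\approx\ell t$, which is the first claim.

In particular the series $\sum_{r\ge1}(S_{r^2}/r^2-\ell)^2$ has finite expectation, since its $r$-th term has expectation $O(1/r^2)$. So it is almost surely finite, and $S_{r^2}/r^2\to\ell$ almost surely. As $S_t$ is nondecreasing, for $r^2\le t<(r+1)^2$ we have
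\[
\frac{S_{r^2}}{(r+1)^2}\le\frac{S_t}{t}\le\frac{S_{(r+1)^2}}{r^2}\enspace,
\]
and both bounds tend to $\ell$ almost surely.
\qed\end{proof}

Applying the proposition to each coordinate gives the theorem of Chotard, Auger and Hansen, with an error bound in addition.

\begin{theorem}\label{th:main}
On linear functions, for all $\lambda\ge1$ and $0<c\le1$, the step-size of the $(1,\lambda)$-CSA-ES satisfies
\begin{equation}\label{eq:rate}
\frac1t\ln\left(\frac{\sigma_t}{\sigma_0}\right)\underset{t\to\infty}{\longrightarrow}
\Delta:=\frac{2(1-c)\,\E(\Nmin)^2+c\left(\E(\Nmin^2)-1\right)}{2d_\sigma n}
\end{equation}
almost surely, in expectation, and in $L^2$ with error $O(1/\sqrt t)$. If $\lambda\ge3$, or if $\lambda=2$ and $c<1$, then $\Delta>0$ and the step-size diverges geometrically. Otherwise $\Delta=0$.
\end{theorem}

\begin{proof}
By Eq.~\eqref{eq:path} and Lemma~\ref{lm:step}, Proposition~\ref{pr:average} applies to $u_t=[\bs p_t]_j$ and $w_t=[\step]_j$. It gives $\ell=\E(\Nmin^2)+2(1-c)\E(\Nmin)^2/c$ for $j=1$, and $\ell=1$ for $j\ge2$. Inserting these limits into Eq.~\eqref{eq:logsigma} proves Eq.~\eqref{eq:rate} almost surely and in $L^2$ with the stated error, hence also in expectation.

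For $\lambda=1$ both terms in the numerator of $\Delta$ vanish. For $\lambda\ge2$ both are nonnegative by Lemma~\ref{lm:sign}. The first is then positive exactly when $c<1$, and the second exactly when $\lambda\ge3$.
\qed\end{proof}

\begin{remark}
It is also shown in \cite{report} that the expected change in a single iteration, $\E(\ln(\sigma_{t+1}/\sigma_t))$, tends to $\Delta$. To recover this, note that in Proposition~\ref{pr:average}
\[
\E(u_{t+1})=a\E(u_t)+bm\enspace,\qquad \Var(u_{t+1})=a^2\Var(u_t)+b^2(s-m^2)\enspace.
\]
Hence $\E(u_t)\to bm/c$ and $\Var(u_t)\to s-m^2$. So $\E(u_t^2)\to s-m^2+(2-c)m^2/c=\ell$, and the claim follows from Eq.~\eqref{eq:sigma}. For $c=1$ we have $\bs p_{t+1}=\step$, so $\ln\sigma_t$ is a random walk whose increments have mean exactly $\Delta$. It is unbiased for $\lambda\le2$.
\end{remark}

\subsection{Geometric divergence of the parent point}

Theorem~\ref{th:main} carries over to the parent. The only thing to exclude is that a step nearly cancels the current position, which is unlikely because the step has a bounded density. For $c=1$ and $\lambda\ge3$ the following result is \cite[Theorem~2]{report}.

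\begin{theorem}\label{th:parent}
On linear functions, for all $\lambda\ge1$ and $0<c\le1$, we have almost surely $\frac1t\ln\big|[\bs X_t]_1\big|\to\Delta$.
\end{theorem}

\begin{proof}
Let $x_t=[\bs X_t]_1$ and $w_t=[\step]_1$. By Eq.~\eqref{eq:parent}, $x_{t+1}/\sigma_t=x_t/\sigma_t+w_t$. Here $w_t$ is independent of $x_t/\sigma_t$, and its density $\lambda\varphi(1-\Phi)^{\lambda-1}$ is at most $\lambda$. This and Markov's inequality give, for $t\ge1$,
\[
\Pr\left(|x_{t+1}|<\frac{\sigma_t}{t^2}\right)\le\frac{2\lambda}{t^2}\enspace,\qquad
\Pr\big(|w_t|>t\big)\le\frac{\E(\Nmin^2)}{t^2}\enspace.
\]
By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Then $|w_k|\le C(k+1)$ for all $k$, with a finite random $C>0$, and for all large $t$
\[
\frac{\sigma_t}{t^2}\le|x_{t+1}|\le|x_0|+C(t+1)^2\max_{k\le t}\sigma_k\enspace.
\]
By Theorem~\ref{th:main}, almost surely $\sigma_t=\exp(\Delta t+o(t))$. Since $\Delta\ge0$, the maximum is of the same form, and hence so are both bounds.
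\qed\end{proof}

\section{Summary}\label{sec:summary}

We have given an elementary proof that the step-size of the $(1,\lambda)$-CSA-ES diverges geometrically on linear functions, at the rate found in \cite{report}, when $\lambda\ge3$ or when $\lambda=2$ and $c<1$. The two relations in Eq.~\eqref{eq:balance} replace both the stability analysis of the path and the computation of its stationary second moment, and they treat $c=1$ and $c<1$ together. They only require i.i.d.\ selected steps with a finite fourth moment. The argument also bounds the $L^2$ error by $O(1/\sqrt t)$, and a Borel--Cantelli estimate shows that the parent diverges at the same rate for every cumulation parameter.

\end{document}
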